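# A polynomial-time non-local filter that restores frequent patches from logarithmically many photons

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much light an efficient non-local filter needs in order to compete with an oracle that knows the distances between clean patches. Consider an image of $n$ pixels with intensities at most $\Gamma$, observed under Poisson shot noise, and patches of $m$ pixels. Let $K\ge\max(2,\Gamma m,\log_2m)$ be an integer with $n\ge m^5K^{227}$. We construct a randomized non-local means filter whose similarity function is learned from the noisy image. It uses $n(mK)^{O(1)}$ operations, and on every image its mean square error is $O(R_K+\Gamma\ln K/m)$. Here $R_K$ is the mean squared distance, per pixel, from a clean patch to its $\lceil n/K\rceil$-th nearest neighbour. No smoothness, mixture model or separation is assumed. For $K\ge32m^2$ and images tiled by the patch, no estimator improves the order of the second term when it is below the trivial bounds. In contrast, non-local means with any similarity function fixed in advance fails on a periodic image of polynomial size when $1\le\Gamma m=o(\sqrt{m\ln m})$. Our exponents are large, and the result is theoretical.

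**Keywords** non-local means · Poisson shot noise · oracle inequality · polynomial time · similarity function

## 1 Introduction

A detector working in low light records a few isolated photons, and most of its pixels record none. A usual treatment of such data is to stabilize the variance and apply a Gaussian denoiser [2, 18], but this loses its justification at small counts. Another is to adapt the non-local means filter of Buades, Coll and Morel [4], which averages similar patches. Several similarity functions have been designed for Poisson data [6, 9, 14]. Other methods fit a subspace or a dictionary to the patches [12, 22]. Risk bounds for non-local means under additive noise are known for cartoon images and regular textures [3, 19].

Jin, Grama and Liu [14] divided the Poisson problem into two parts. They analysed an oracle filter, whose weights use the clean image, under a Hölder condition. They then estimated its similarity function from pairs of noisy patches. The second part becomes the obstacle as the peak intensity $\Gamma$ decreases. Two patches of $m$ pixels have about $\Gamma^2m$ photons in common positions, so a direct comparison requires about $\sqrt m$ photons in each. Experiments with additive noise also identify false matches as the reason why large search windows do not help [20].

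On the other hand, about $\ln K$ photons suffice to recognize one of $K$ known, well contrasted patterns. When the patterns are unknown they can be sought by exhaustive search, at a cost exponential in $m$. The question is whether an efficient filter can work at this light level.

We show that it can, for patches that occur frequently. Suppose that $K\ge\max(2,\Gamma m,\log_2m)$ and that the image has $n\ge m^5K^{227}$ pixels. Our main result, Theorem 4, gives a polynomial-time non-local means filter $\hat u$ such that, for every image $u$ with values in $[0,\Gamma]$,

$$\mathrm{MSE}(\hat u,u)\le C\Big(R_K(u)+\frac{\Gamma\ln K}{m}\Big).$$

The term $R_K(u)$ bounds the squared bias of an oracle that averages the $\lceil n/K\rceil$ truly nearest patches. Relative to $\Gamma^2$, the second term is small as soon as the photon budget $\Gamma m$ of a patch is large compared with $\ln K$. Theorem 2 gives a matching lower bound for $K\ge32m^2$, in the range where this term is nontrivial. Theorem 1 shows that no similarity function fixed in advance achieves the bound.

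The idea is to give up estimating distances. We learn a test that accepts close pairs of patches, and under which accepted pairs rarely differ much *along any one direction*. Distant pairs may be accepted, but they cannot move an average very far.

The closest earlier results concern mixtures of $K$ spherical Gaussians, where the squared separation of the means plays the role of the photon count. Principal component analysis needs a squared separation of about $\sqrt K$ [23]. The order $\ln K$ suffices without a time constraint [21] and in quasi-polynomial time [13, 15]. Liu and Li [17] reached $(\ln K)^{1+c}$, for any $c>0$, in polynomial time, by compressing high moment tensors one factor at a time. Diakonikolas and Kane [8] developed this into a general method, with results at the logarithmic scale. We borrow this compression, and the idea of applying it to differences of two samples, from [17].

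There are two differences from that work. (a) The Gaussian results of [8, 17] concern exact finite mixtures whose means are separated or confined to a small ball. Here the distribution of the clean patches is arbitrary. (b) Differences of all sizes therefore occur, and the tensor powers of the large ones would swamp the computation. We control them by a rejection step based on a small-ball inequality. Alternating rejection or reweighting with dimension reduction is an idea from robust mean estimation [7, 16]. We also use dependent random choice [11] and random sampling of the search window [5]. To our knowledge, the resulting oracle inequality is new for Gaussian noise as well.

Section 2 introduces the oracle and states the two lower bounds. Section 3 constructs the filter, and Section 4 discusses its cost. All four theorems are proved in Section 6.

## 2 The oracle estimator

### 2.1 Poisson noise model and notation

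Let $\mathbf I=(\mathbb Z/N\mathbb Z)^2$ and $n=N^2$, so that windows wrap around the boundary. The image is an arbitrary function $u:\mathbf I\to[0,\Gamma]$, where the bound $\Gamma>0$ is known. We observe independent counts

$$v(x)\sim\mathcal P(u(x)),\qquad x\in\mathbf I,$$

and we set $\mathrm{MSE}(\hat u,u)=n^{-1}\sum_x\mathbb E(\hat u(x)-u(x))^2$.

For odd $d\le N$, let $\mathcal N_{x,d}$ be the $d\times d$ square centred at $x$, and put $m=d^2$. The clean and noisy patches at $x$ are the vectors

$$\theta_x=(u(x+t))_{t\in\mathcal N_{0,d}},\qquad V_x=(v(x+t))_{t\in\mathcal N_{0,d}}$$

of $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi$ for coordinatewise clipping to $[0,\Gamma]$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.2 The non-local means filter

Choose an odd window size $D\le N$ and a function $F\ge0$ of two patches with $F(V,V)>0$. Choose also a probability vector $(\kappa_t)$ on $\mathcal N_{0,d}$. The corresponding filter is

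$$\tilde\theta_x=\Pi\left(\frac{\sum_{y\in\mathcal N_{x,D}}F(V_x,V_y)V_y}{\sum_{y\in\mathcal N_{x,D}}F(V_x,V_y)}\right),\qquad \tilde u(z)=\sum_t\kappa_t\,\tilde\theta_{z-t}(t).\tag{1}$$

Taking $\kappa_0=1$ gives the pixelwise filter, and uniform $\kappa$ gives the patchwise one. Up to the clipping, the filter of [14, Section 3] with a constant bandwidth $H$ is the pixelwise filter with $F=\exp(-\hat\rho^2/H^2)$, where

$$\hat\rho^2=\frac1m\Big(|V_x-V_y|^2-\sum_t\big(V_x(t)+V_y(t)\big)\Big)^+ .$$

Our first theorem shows that no choice of $F$ avoids the square-root barrier.

**Theorem 1** *Fix an integer $A\ge5$. Let $d\to\infty$, $N=d^A$ and $1\le\Gamma m=o(\sqrt{m\ln m})$. For any $F$, $D$ and $\kappa$, which may depend on $d$ and $\Gamma$, there is an image $u$ with period $d^5$ in both directions such that*

$$\mathrm{MSE}(\tilde u,u)\ge\big(\tfrac18-o(1)\big)\Gamma^2 .$$

The proof is in Section 6.1. On the image constructed there, the constant output $\Gamma/2$ has asymptotically this same error.

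### 2.3 Oracle estimator

The quantity that $\hat\rho$ estimates is the patch distance

$$\rho(x,y)=m^{-1/2}|\theta_x-\theta_y| .$$

Since we assume no smoothness, we let the oracle know this distance in place of the pixel difference used in [14]. It chooses deterministic weights $w(x,y)\ge0$ with sum one and returns $\theta_x^*=\sum_yw(x,y)V_y$. As in [14], separating bias and variance gives

$$\frac1m\mathbb E|\theta^*_x-\theta_x|^2\le\Big(\sum_yw(x,y)\rho(x,y)\Big)^2+\Gamma\sum_yw(x,y)^2.\tag{2}$$

Let $r_K(x)$ be the smallest $r$ such that at least $n/K$ positions $y$ satisfy $\rho(x,y)\le r$, and put

$$R_K(u)=\frac1n\sum_xr_K(x)^2 .$$

This quantity describes the oracles with well spread weights. Uniform weights on the nearest patches make the right side of (2) at most $r_K(x)^2+\Gamma K/n$. Conversely,

$$r_K(x)\le2\sum_yw(x,y)\rho(x,y)\qquad\text{whenever}\qquad\sum_yw(x,y)^2\le\frac K{4n}.\tag{3}$$

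Indeed, the positions within twice the mean distance carry weight at least $1/2$. By the Cauchy–Schwarz inequality there are at least $n/K$ of them.

The quantity $R_K$ is also controlled by any dictionary. Suppose that $K_0$ vectors approximate the clean patches with mean squared error $\varepsilon^2$ per pixel. Then

$$R_K(u)\le6\varepsilon^2+2\Gamma^2K_0/K.\tag{4}$$

To see this, group the patches by their nearest dictionary element. Groups with fewer than $2n/K$ members contain a fraction at most $2K_0/K$ of the patches, and $r_K\le\Gamma$ there. In any other group, at least half the members have error at most $\sqrt2$ times the root mean square error of the group. The triangle inequality then gives (4).

A realisable filter must pay a price even when $R_K(u)=0$.

**Theorem 2** *Suppose that $d$ divides $N$, $K\ge32m^2$ and $n\ge K^5$. For every estimator $\hat u$ there is an image $u$ with $R_K(u)=0$ and*

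$$\mathrm{MSE}(\hat u,u)\ge c\min\Big(\Gamma^2,\ \Gamma,\ \frac{\Gamma\ln K}m\Big).$$

The proof, a standard hypercube argument, is in Section 6.2. The errors $\Gamma^2$ and $\Gamma$ are attained by a constant output and by the raw image.

## 3 Non-local filter with a learned similarity function

### 3.1 Construction of the similarity function

Fix an integer $K\ge\max(2,\log_2m)$ and set

$$J=\lceil36\log_2K\rceil,\quad Q=2^J,\quad q=10J,\quad T=m^2Q^3K^3,\quad H_0=2\sqrt{q\Gamma}.$$

Thus $K^{36}\le Q\le2K^{36}$.

*Records.* Send each photon independently to an image $v_0$ with probability $1/2$, or to one of $v_1,\dots,v_q$ with probability $1/(2q)$ each. These are independent Poisson images, with intensities $u/2$ and $u/(2q)$. The *record* $P$ at a position consists of its patches $V^0,\dots,V^q$ in these images, together with fresh standard Gaussian vectors $G^1,\dots,G^q\in\mathbb R^m$. A *random record* is the record at a uniformly chosen position.

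Fix a bandwidth $H\ge H_0$. For two records $P,P'$ with clean patches $\theta,\theta'$, put

$$y_i=\frac{2q}H(V^i-V'^i)+\frac{G^i-G'^i}{\sqrt2},\qquad 1\le i\le q .$$

If the records are independent then, given $(\theta,\theta')$, the $y_i$ are independent copies of

$$y=g+\zeta+Z,\qquad g=\frac{\theta-\theta'}H,\qquad \mathbb E\zeta=0,\qquad \mathrm{Cov}\,\zeta\preceq I,\tag{5}$$

where $Z$ is standard Gaussian and independent of $\zeta$.

*Elementary tests.* A *sketch* of degree $\ell\le J$ and dimension $k$ is a linear map $\Phi:(\mathbb R^m)^{\otimes\ell}\to\mathbb R^k$ with orthonormal rows. It assigns ten vectors to a pair of records:

$$X_b=\Phi\big(y_{(b-1)J+1}\otimes\dots\otimes y_{(b-1)J+\ell}\big),\qquad b=1,\dots,10.$$

Let $\chi_\Phi(P,P')$ be the indicator of the event

$$|\langle X_{2b-1},X_{2b}\rangle|\le K^23^\ell\sqrt k\qquad\text{for }b=1,2,3,4.\tag{6}$$

*Training.* Start from the identity sketch, with $\ell=0$ and $k=1$, and repeat the following moves.

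1. If $k\le Q$ and $\ell<J$, *extend*: replace $\Phi$ by $\Phi\otimes I_m$.
2. If $k>Q$, store $\Phi$ and *compress* it. Take $T$ new pairs of records and compute the average $\hat\Sigma$ of $\frac12\chi_\Phi(X_9X_{10}^\top+X_{10}X_9^\top)$ over them. Let the rows of $U$ be orthonormal eigenvectors for the $\lceil k/2\rceil$ largest eigenvalues of $\hat\Sigma$. Replace $\Phi$ by $U\Phi$.
3. If $k\le Q$ and $\ell=J$, store $\Phi$ and stop.

All dimensions are at most $mQ$. The number $s$ of stored sketches is deterministic, and

$$s\le J\lceil\log_2m\rceil+1\le CK^2 .$$

The learned similarity function is

$$w_H(P,P')=\prod_{\Phi\text{ stored}}\chi_\Phi(P,P')\in\{0,1\}.\tag{7}$$

All the factors use the same photons, and none uses $v_0$.

**Theorem 3** *There is an absolute constant $\tau$ with the following property. Let $u$ be any image, $K\ge\max(2,\log_2m)$ and $H\ge H_0$. Suppose that the training records and two further records $P,P'$ are independent copies of the random record.*

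*(a) For every outcome of the training, $\mathbb P\big(w_H(P,P')=0\mid\theta,\theta'\big)\le CK^{-2}$ whenever $|\theta-\theta'|\le H$.*

*(b) With probability at least $1-C/K$ over the training, all unit vectors $e\in\mathbb R^m$ satisfy*

$$\mathbb E_{P,P'}\Big[w_H(P,P')\big(|\langle\theta-\theta',e\rangle|-\tau H\big)^+\Big]\le CHK^{-6}.\tag{8}$$

Section 6.3 contains the proof. This theorem takes the place of the consistency of $\hat\rho^2$ in [14, Theorem 3]. Its finest resolution, in squared distance per pixel, is $H_0^2/m\asymp\Gamma\ln K/m$. For comparison, $\hat\rho^2$ fluctuates at the scale $\Gamma/\sqrt m$ on a constant image of intensity $\Gamma$.

### 3.2 The filter and its oracle inequality

Take $T$ further records $P_1,\dots,P_T$, and write $V_i^0$ for the patch of $v_0$ in $P_i$. For a position $x$ with record $P_x$, define

$$\hat\theta_{x,H}=\Pi\left(\frac{\sum_{i=1}^Tw_H(P_x,P_i)\,2V_i^0}{\sum_{i=1}^Tw_H(P_x,P_i)}\right),\tag{9}$$

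with $0/0=0$. The bandwidth is chosen separately for each patch from the grid

$$\mathcal H=\{2^aH_0:\ a=0,\dots,\lceil\log_2K\rceil\}.$$

Let $\hat\theta_x$ be a candidate $\hat\theta_{x,H}$, $H\in\mathcal H$, closest to the patch of $2v_0$ at $x$. The restored image is

$$\hat u(z)=\frac1m\sum_{t\in\mathcal N_{0,d}}\hat\theta_{z-t}(t).\tag{10}$$

The training records and $P_1,\dots,P_T$ are all read from the single observed image, at independent uniform positions.

**Theorem 4** *Let $K\ge\max(2,\Gamma m,\log_2m)$ be an integer and suppose that $n\ge m^5K^{227}$. The filter (10) uses at most $n(mK)^C$ operations, and for every image $u:\mathbf I\to[0,\Gamma]$,*

$$\mathrm{MSE}(\hat u,u)\le C\Big(R_K(u)+\frac{\Gamma\ln K}m\Big).\tag{11}$$

The risk bound is proved in Section 6.4, and the operations are counted in Section 4. We note four consequences, each under the assumptions of the theorem.

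First, by (3), the filter competes with every oracle whose weights satisfy $\sum_yw(x,y)^2\le K/(4n)$. Its error is at most a constant times the average of the bound (2), plus $C\Gamma\ln K/m$. The oracle may use a different kernel and bandwidth at each position.

Second, by (4), the error is $O(\varepsilon^2+\Gamma\ln K/m)$ whenever a dictionary of $K_0\le K/(\Gamma m)$ elements approximates the clean patches with error $\varepsilon^2$.

Third, suppose also that $d$ divides $N$ and $K\ge32m^2$. By Theorem 2, the minimax risk over $\{u:R_K(u)=0\}$ has order $\min(\Gamma^2,\Gamma,\Gamma\ln K/m)$. This order is attained in polynomial time.

Fourth, take $A\ge1140$ in Theorem 1 and $K=m^5$. Throughout the range

$$\ln m\ll\Gamma m\ll\sqrt{m\ln m},$$

our filter has error $o(\Gamma^2)$ on all images of period $d^5$. Every filter of the form (1) has error of order $\Gamma^2$ on one of them.

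The proof uses the Poisson law only to produce independent unbiased copies of $u$ with variances at most $2\Gamma$ and $2q\Gamma$. Under Gaussian white noise of known variance $\sigma^2$, sampling a Brownian bridge at each pixel produces such copies with $\sigma^2$ in place of $\Gamma$. Taking $H_0=2\sigma\sqrt q$, we obtain (11) with remainder $\sigma^2\ln K/m$. The condition $K\ge\Gamma m$ then becomes $K\ge\Gamma^2m/\sigma^2$.

## 4 Computational algorithm

**Algorithm 1** Non-local means with a learned similarity function

*Input:* the noisy image $v$ and the parameters $d,\Gamma,K$.

1. Split the photons into $v_0,\dots,v_q$.
2. Draw $(2s+1)T$ independent uniform positions and form their records. Reserve $T$ of them for (9).
3. For each $H\in\mathcal H$, train $w_H$ on the other records, using a different batch for each compression.
4. For each $x\in\mathbf I$, compute the candidates (9) and select $\hat\theta_x$.
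5. Return (10).

We count real arithmetic and draws from Gaussian, binomial and uniform laws as unit operations. A symmetric eigendecomposition is charged a cost polynomial in its dimension.

A sketch is never written as a matrix with $m^\ell$ columns. It is stored as its sequence of moves. To evaluate it on $y_1\otimes\dots\otimes y_\ell$, start from $X=1$ and apply $X\mapsto X\otimes y_i$ or $X\mapsto UX$ in order. Every intermediate vector has dimension at most $mQ$. Hence the training costs $(mK)^C$ operations, and so does the restoration of each patch.

The exponents were chosen to keep the proof short. They put the algorithm, with these parameters, beyond practical use, and we report no simulations.

## 5 Conclusion

The need for about $\sqrt m$ photons per patch comes from comparing patches by a rule fixed in advance. When similar patches make up a fraction $1/K$ of a polynomially large image, and $K\ge\max(2,\Gamma m,\log_2m)$, a rule learned in polynomial time lowers the requirement to about $\ln K$.

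We have not determined how rare the repetitions may be. Low-degree lower bounds for Gaussian clustering [10] suggest that the square-root barrier returns when there are few repetitions, so that some condition relating $n$ to $K$ should be necessary.

## 6 Appendix: Proofs of the main results

### 6.1 Proof of Theorem 1

In this proof constants may depend on $A$. Since $\Gamma\to0$, we assume $\Gamma\le1$.

Put $L=d^5$ and draw an $L$-periodic image as follows. In the period cell, the pixels of the first $(L+1)/2$ columns are *textured*: they take the values $0$ and $\Gamma$ according to independent fair coins. The other pixels are *grey*, with value $\Gamma/2$. It suffices to prove, uniformly over textured pixels $z$, that

$$\mathbb E(\tilde u(z)-u(z))^2\ge(\tfrac14-o(1))\Gamma^2,\tag{12}$$

where the expectation includes the coins.

A *twin* of $z$ is a pixel other than $z$ that is congruent to $z$ modulo $L$. Let $\mathcal G$ be generated by the counts at all pixels that are not twins. Among these, only $v(z)$ carries information on $u(z)$, and $v(z)=0$ with probability tending to one for both values of $u(z)$. So every $\mathcal G$-measurable estimator satisfies the lower bound in (12). We show that $\tilde u(z)$ is close to such an estimator.

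Fix $t\in\mathcal N_{0,d}$ and put $x=z-t$. Call $y\in\mathcal N_{x,D}$ *informative* if $\mathcal N_{y,d}$ contains a twin. The position $x$ is not informative. Define $E_t$ like $\tilde\theta_x(t)$, but delete the informative positions from both sums in (1). Then $E_t$ is $\mathcal G$-measurable.

Let $w_y$ be the normalized weights in (1). The map $\Pi$ is 1-Lipschitz, and $0\le\Pi(a)-\Pi((1-\epsilon)a)\le\epsilon\Gamma$ for $a\ge0$ and $\epsilon\in[0,1]$. Therefore

$$|\tilde\theta_x(t)-E_t|\le\sum_{y\text{ informative}}w_y\big(1+v(y+t)\big).\tag{13}$$

If the sum is not empty, then $D\ge L$ and it has at most $CmD^2/L^2$ terms. Fix one of them. The squares $\mathcal N_{x,d}$ and $\mathcal N_{y,d}$ are disjoint. The window contains a set $Y$ of at least $cD^2/m$ positions whose patches are grey, pairwise disjoint, and disjoint from these two squares. With $0/0=0$,

$$w_y\le W:=\frac{F(V_x,V_y)}{F(V_x,V_y)+\sum_{y'\in Y}F(V_x,V_{y'})}.$$

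Let $\mathbb E_0$ refer to the law under which $V_x$ and $V_y$ are also independent grey patches. By exchangeability, $\mathbb E_0W\le Cm/D^2$.

The true law of all these patches has a density $\Lambda$ with respect to that law. It has one factor for each textured residue class meeting the two squares. There are at most $2m$ factors, and they are independent under $\mathbb E_0$. A class represented by $i\in\{1,2\}$ pixels, with total count $\nu$, contributes

$$\tfrac12e^{i\Gamma/2}\mathbf 1_{\{\nu=0\}}+2^{\nu-1}e^{-i\Gamma/2}\le2^{(\nu-1)^+}\cosh\Gamma .$$

Under $\mathbb E_0$ the count $\nu$ is Poisson with mean at most $\Gamma$. The moment of order $2A$ of each factor is thus at most $1+C\Gamma^2$, and

$$\mathbb E_0\Lambda^{2A}\le e^{C\Gamma^2m}=m^{o(1)}.$$

We apply Hölder's inequality with exponents $2A$, $2A$ and $A/(A-1)$. Using $W\le1$ and $D^2\le m^A$, we get

$$\mathbb E\big[w_y(1+v(y+t))\big]\le\mathbb E_0\big[\Lambda\,(1+v(y+t))\,W\big]\le m^{o(1)}\Big(\frac m{D^2}\Big)^{1-1/A}\le\frac{m^{2+o(1)}}{D^2}.$$

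Since $L^2=m^5$ and $\Gamma\ge1/m$, the expectation of (13) is at most $m^{-2+o(1)}=o(\Gamma)$. Hence $\tilde u(z)$ is within $o(\Gamma)$ of $\sum_t\kappa_tE_t$ in mean. Both variables lie in $[0,\Gamma]$, so the same holds in root mean square. This proves (12). ∎

### 6.2 Proof of Theorem 2

Let

$$b=\min\Big(m,\Big\lfloor\tfrac14\log_2\frac K{2m}\Big\rfloor\Big),\qquad \epsilon^2=\min\Big(1,\frac b{\Gamma m}\Big).$$

Since $K\ge32m^2$, we have $b\ge1$ and $b\ge c\min(m,\ln K)$. Cut $\mathbf I$ into $d\times d$ tiles, and cut every tile in the same way into $b$ sets of at most $2m/b$ pixels. Give each set the intensity $\Gamma$ or $(1-\epsilon)\Gamma$ by an independent fair coin. Clipping the estimator to $[(1-\epsilon)\Gamma,\Gamma]$ can only reduce its loss, which is then at most $\epsilon^2\Gamma^2$.

The two possible laws of the counts in one set have Hellinger affinity at least

$$\exp\Big(-\frac{\Gamma m}b\big(1-\sqrt{1-\epsilon}\big)^2\Big)\ge e^{-1}.$$

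The minimum of their densities therefore has integral at least $e^{-2}/2$. The Bayes risk at each pixel is at least $\epsilon^2\Gamma^2/4$ times this integral, hence at least $\epsilon^2\Gamma^2/60$.

A $2\times2$ group of tiles has $2^{4b}\le K/(2m)$ possible configurations. The number of occurrences of each has mean $\mu=2^{-4b}n/m\ge2n/K$ and variance at most $9\mu$. By Chebyshev's inequality, every configuration occurs at least $n/K$ times, except with probability at most

$$36\cdot2^{4b}/\mu\le9K^2/n\le1/120.$$

Each patch lies in such a group, so $R_K(u)=0$ outside the exceptional event. Some image with $R_K(u)=0$ thus has risk at least $\epsilon^2\Gamma^2/120$. Finally, $\epsilon^2\Gamma^2=\min(\Gamma^2,\Gamma b/m)$. ∎

### 6.3 Proof of Theorem 3

We begin with a small-ball inequality. It requires no bound on $g$.

**Lemma 1** *There is an absolute constant $A_0\ge1$ with the following property. Let $y_1,\dots,y_h$ be independent copies of a vector of the form (5), and let $\Psi$ be a nonzero real multilinear form in these vectors. Then, for $t>0$,*

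$$\mathbb P(|\Psi|\le t)\le A_0^h\,t^{1/2}\,(\mathbb E\Psi^2)^{-1/4}.$$

*Proof* We first show that every nonzero matrix $S$ with $m$ columns satisfies

$$\mathbb E|Sy|^{-1/2}\le A_0\big(\mathbb E|Sy|^2\big)^{-1/4}.\tag{14}$$

Normalize $\|S\|_F=1$ and put $\beta=|Sg|$. Then $\mathbb E|Sy-Sg|^2\le2$ and $\mathbb E|Sy|^2\le\beta^2+2$.

Anderson's inequality [1] states that translating a symmetric convex set cannot increase its standard Gaussian measure. Conditioning on $\zeta$, we deduce that $\mathbb P(|Sy|\le t)\le\mathbb P(|SZ|\le t)$. The variable $|SZ|^2$ is a convex combination of squares of standard Gaussian variables. By convexity of $x\mapsto x^{-3/8}$,

$$\mathbb E|Sy|^{-3/4}\le\mathbb E|Z_1|^{-3/4}=:a_0<\infty .$$

This gives (14) when $\beta\le1$. When $\beta>1$, the event $|Sy|<\beta/2$ has probability at most $8/\beta^2$. Hölder's inequality then yields

$$\mathbb E|Sy|^{-1/2}\le(2/\beta)^{1/2}+a_0^{2/3}(8/\beta^2)^{1/3}\le C\beta^{-1/2},$$

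which again gives (14).

Now let $\Psi_i=\mathbb E[\Psi^2\mid y_1,\dots,y_i]^{1/2}$. Given $y_1,\dots,y_{i-1}$, the variable $\Psi_i^2$ is a positive semidefinite quadratic form in $y_i$. By (14),

$$\mathbb E[\Psi_i^{-1/2}\mid y_1,\dots,y_{i-1}]\le A_0\Psi_{i-1}^{-1/2}.$$

Iterating, we get $\mathbb E|\Psi|^{-1/2}\le A_0^h(\mathbb E\Psi^2)^{-1/4}$. Markov's inequality completes the proof. ∎

Set $B=3A_0^4$ and $\tau=\sqrt{2B}$. Consider a fixed sketch $\Phi$ of degree $\ell$ and dimension $k$. Given the clean patches of a pair, the vectors $X_b$ are independent, with mean $\Phi g^{\otimes\ell}$ and second moment matrix

$$M=\Phi\,(\mathbb Eyy^\top)^{\otimes\ell}\,\Phi^\top .$$

Still conditionally on the clean patches,

$$\mathbb E\langle X_1,X_2\rangle^2=\|M\|_F^2,\qquad|\Phi g^{\otimes\ell}|^2\le\|M\|_F,\qquad(\operatorname{tr}M)^2\le k\|M\|_F^2.\tag{15}$$

*Step 1: close pairs are accepted.* If $|g|\le1$, then $\mathbb Eyy^\top\preceq3I$, so $\|M\|_F^2\le9^\ell k$. Each inequality in (6) fails with probability at most $K^{-4}$. A union bound over the $4s\le CK^2$ inequalities proves (a).

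*Step 2: rejection controls the moments of all pairs.* Let $p_\Phi$ be the probability that $\chi_\Phi=1$ given the clean patches. Apply Lemma 1 with $h=2\ell$ to each of the four independent inner products in (6), and multiply the bounds. Whatever the value of $g$, we obtain

$$p_\Phi\|M\|_F^2\le K^4B^{2\ell}k.\tag{16}$$

Averaging over the pair, define the positive semidefinite matrix

$$\Sigma_\Phi=\mathbb E\big[p_\Phi\,(\Phi g^{\otimes\ell})(\Phi g^{\otimes\ell})^\top\big].$$

By (15), (16) and $p_\Phi\le\sqrt{p_\Phi}$,

$$\operatorname{tr}\Sigma_\Phi\le K^2B^\ell\sqrt k.\tag{17}$$

*Step 3: compression discards only weak directions.* At a compression, condition on the earlier batches, so that $\Phi$ is fixed. Given the clean patches, $\chi_\Phi$, $X_9$ and $X_{10}$ are independent. Hence $\mathbb E\hat\Sigma=\Sigma_\Phi$ and

$$\mathbb E\|\hat\Sigma-\Sigma_\Phi\|_F^2\le\frac{\mathbb E[p_\Phi(\operatorname{tr}M)^2]}T\le\frac{K^4B^{2\ell}k^2}T .$$

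Put $\delta_\ell=K^2B^\ell Q^{-1/2}$. The probability that $\|\hat\Sigma-\Sigma_\Phi\|_F>\delta_\ell$ is at most $k^2Q/T\le K^{-3}$. With probability at least $1-C/K$, this happens at no compression. Fix such an outcome of the training.

Let $f$ be orthogonal to the rows of $U$, with $|f|\le1$. Number the eigenvalues in decreasing order. Weyl's inequality, (17) and $k>Q$ give

$$f^\top\Sigma_\Phi f\le\lambda_{\lceil k/2\rceil+1}(\Sigma_\Phi)+2\delta_\ell\le\frac2k\operatorname{tr}\Sigma_\Phi+2\delta_\ell\le4\delta_\ell .$$

For the last stored sketch, (17) gives $f^\top\Sigma_\Phi f\le K^2B^J\sqrt Q=2^J\delta_J$ for all $|f|\le1$. Since $\tau^2=2B$, in both cases

$$\tau^{-2\ell}f^\top\Sigma_\Phi f\le4K^2Q^{-1/2}.\tag{18}$$

*Step 4: following one direction.* Fix a unit vector $e$, and suppose that $a=\langle g,e\rangle\ne0$. Along the training sequence, follow the number

$$a^{1-\ell}\langle\Phi g^{\otimes\ell},\Phi e^{\otimes\ell}\rangle .$$

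It starts at $a$ and is unchanged by an extension. A compression subtracts from it $a^{1-\ell}\langle\Phi g^{\otimes\ell},f_\Phi\rangle$, where $f_\Phi=(I-U^\top U)\Phi e^{\otimes\ell}$. For the last sketch put $f_\Phi=\Phi e^{\otimes J}$. Writing $\ell\ge1$ for the degree of each stored sketch, we have

$$a=\sum_{\Phi\text{ stored}}a^{1-\ell}\langle\Phi g^{\otimes\ell},f_\Phi\rangle .$$

The vectors $f_\Phi$ do not depend on $g$, and (18) applies to each of them. On the event $|a|>\tau$ we have $|a|^{1-\ell}\le\tau^{1-\ell}$. Using $w_H\le\chi_\Phi$ and the Cauchy–Schwarz inequality, we get

$$\mathbb E\big[w_H\,|a|\,\mathbf 1_{\{|a|>\tau\}}\big]\le\sum_{\Phi\text{ stored}}\tau^{1-\ell}\big(f_\Phi^\top\Sigma_\Phi f_\Phi\big)^{1/2}\le2\tau sKQ^{-1/4}\le CK^{-6}.$$

The event fixed in Step 3 does not depend on $e$. Multiplying by $H$ proves (8). ∎

### 6.4 Proof of Theorem 4

Let $x_0$ be a uniform position, independent of everything else, with clean patch $\theta_0$ and record $P_0$. By convexity,

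$$\mathrm{MSE}(\hat u,u)\le m^{-1}\,\mathbb E|\hat\theta_{x_0}-\theta_0|^2.\tag{19}$$

All clean and estimated patches lie in $[0,\Gamma]^m$. The squared diameter of this cube satisfies

$$\Gamma^2m\le\Gamma K\le H_0^2K.\tag{20}$$

*Reduction to independent records.* Counting $x_0$, the number of positions involved is $(2s+1)T+1\le Cm^2K^{113}$. Two independent uniform patches overlap with probability at most $4m/n$. So all the patches are pairwise disjoint except with probability at most $Cm^5K^{226}/n\le C/K$.

Given disjoint positions, the noises in the records are independent. The joint law of the positions and records is therefore within total variation $C/K$ of the law of independent copies. By (20), passing to independent copies changes the expectation in (19) by at most $C\Gamma$. From now on the records are independent.

**Lemma 2** *There is an absolute constant $C_1$ such that, for each $H\in\mathcal H$,*

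$$\mathbb P\Big(\sqrt m\,r_K(x_0)\le H\ \text{ and }\ |\hat\theta_{x_0,H}-\theta_0|>C_1H\Big)\le C/K .$$

*Proof* By Theorem 3 we may fix an outcome of the training for which (8) holds. Write $w=w_H$. Let $P,P',P''$ be further independent random records, with clean patches $\theta,\theta',\theta''$.

The direction of the bias at $x_0$ depends on $P_0$, so (8) does not bound it directly. We pass through common neighbours. Define

$$\gamma(P',P'')=\mathbb E_P\big[w(P,P')w(P,P'')\big],$$

$$W(P_0)=\mathbb E_{P',P''}\big[w(P_0,P')w(P_0,P'')\mathbf 1_{\{\gamma(P',P'')<K^{-4}\}}\big].$$

By Fubini's theorem, $\mathbb EW(P_0)=\mathbb E[\gamma\mathbf 1_{\{\gamma<K^{-4}\}}]\le K^{-4}$. Hence $W(P_0)\le K^{-3}$ except with probability at most $1/K$.

Suppose that $\sqrt m\,r_K(x_0)\le H$. Then the set of records with $|\theta'-\theta_0|\le H$ has probability at least $1/K$. Put

$$\mathcal A=\{P':w(P_0,P')=1\},\qquad\mathcal B=\{P'\in\mathcal A:|\theta'-\theta_0|\le H\}.$$

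By Theorem 3(a) and Markov's inequality, $\mathcal B$ has probability at least $1/(2K)$, except with probability $CK^{-2}$ over the noise in $P_0$. Fix $P_0$ outside the two exceptional events.

*The bias.* Let $\mu_{\mathcal A}$ and $\mu_{\mathcal B}$ be the conditional means of $\theta'$ on $\mathcal A$ and on $\mathcal B$. Clearly $|\mu_{\mathcal B}-\theta_0|\le H$. For a unit vector $e$, put

$$\psi=\big(|\langle\theta'-\theta'',e\rangle|-2\tau H\big)^+ .$$

Draw $P'$ from $\mathcal A$ and $P''$ from $\mathcal B$. Both sets have probability at least $1/(2K)$, so

$$\langle\mu_{\mathcal A}-\mu_{\mathcal B},e\rangle\le2\tau H+4K^2\,\mathbb E_{P',P''}\big[w(P_0,P')w(P_0,P'')\psi\big].\tag{21}$$

By (20), the pairs with $\gamma<K^{-4}$ contribute at most $H\sqrt K\,W(P_0)\le HK^{-2}$ to the last expectation. The other pairs contribute at most

$$\begin{aligned}K^4\,\mathbb E[\gamma\psi]&=K^4\,\mathbb E\big[w(P,P')w(P,P'')\psi\big]\\&\le2K^4\,\mathbb E\Big[w(P,P')\big(|\langle\theta-\theta',e\rangle|-\tau H\big)^+\Big]\le CHK^{-2}.\end{aligned}$$

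Here we used the triangle inequality through $\theta$, and then (8). This bound does not involve $P_0$ and holds for all $e$. Taking the supremum over $e$ in (21) gives $|\mu_{\mathcal A}-\theta_0|\le CH$.

*The variance.* The number of accepted records among $P_1,\dots,P_T$ is binomial with mean at least $T/(2K)$. It is at least $T/(4K)$ except with probability at most $8K/T$.

Condition on the set of accepted indices. The corresponding vectors $2V_i^0$ are independent. Since $w$ does not use $v_0$, each has mean $\mu_{\mathcal A}$ and total variance at most $\Gamma^2m+2\Gamma m\le H^2(K+m)$. If there are at least $T/(4K)$ of them, their average is within $H$ of $\mu_{\mathcal A}$ except with probability at most $4K(K+m)/T\le C/K$. Finally, clipping does not increase the distance to $\theta_0$. ∎

We can now finish the proof of Theorem 4. By (20), the grid $\mathcal H$ contains a bandwidth $H$ with

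$$\sqrt m\,r_K(x_0)\le H\le\max\big(H_0,\,2\sqrt m\,r_K(x_0)\big).$$

Let $\theta^\circ$ be a candidate $\hat\theta_{x_0,H}$, $H\in\mathcal H$, nearest to $\theta_0$, and put $\Delta^\circ=|\theta^\circ-\theta_0|$. Lemma 2, a union bound over $\mathcal H$ and (20) give

$$\mathbb E(\Delta^\circ)^2\le C\big(mR_K(u)+H_0^2\big)+\Gamma K\cdot\frac{C|\mathcal H|}K\le C\big(mR_K(u)+\Gamma\ln K\big).\tag{22}$$

It remains to account for the choice of the bandwidth. Write the patch of $2v_0$ in $P_0$ as $\theta_0+\xi$. Given $\theta_0$ and the candidates, $\xi$ is centred with covariance at most $2\Gamma I$. Let $\eta$ be the maximum of $|\langle\xi,e\rangle|$ over the unit vectors $e$ pointing from $\theta^\circ$ to another candidate, with $\eta=0$ if there is none. Then $\mathbb E\eta^2\le2\Gamma|\mathcal H|$.

Put $\Delta=|\hat\theta_{x_0}-\theta_0|$. Since $\hat\theta_{x_0}$ is at least as close to $\theta_0+\xi$ as $\theta^\circ$ is,

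$$\Delta^2-(\Delta^\circ)^2\le2\langle\xi,\hat\theta_{x_0}-\theta^\circ\rangle\le2\eta(\Delta+\Delta^\circ).$$

Thus $\Delta\le\Delta^\circ+2\eta$. Together with (22), this gives $\mathbb E\Delta^2\le C(mR_K(u)+\Gamma\ln K)$. Adding the term $C\Gamma$ from the reduction and using (19), we obtain (11). ∎
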